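\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\def\bp{\noindent{\it Proof.}\ }
\def\ep{\hfill $\Box$}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\diff}{\,\mathrm{d}}

\title{Backoff and Flow-Level Stability of Collision-Free CSMA\\ without Time-Scale Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider multi-channel CSMA networks in which each data flow has its own transmitter, which has no information on the backlog. Bonald and Feuillet showed that, under a time-scale separation assumption, such networks are stable in the whole interior of the capacity region, and they conjectured that the assumption is unnecessary. Working in their collision-free Markovian model, we disprove the conjecture and repair the algorithm. Let the mean backoff time after $m$ consecutive busy probes be proportional to $b_m$, where $b_m$ is nondecreasing and the ratios $b_{m+1}/b_m$ and $b_{2m}/b_m$ have (possibly infinite) limits. We prove that CSMA is stable on every network, for every mean flow size and every traffic vector in the interior of the capacity region, if and only if $b_m$ grows faster than any polynomial and slower than any exponential. With constant or polynomial backoff, some networks are transient at an arbitrarily small fraction of capacity. With exponential backoff, all the traffic is carried, but every network fails to be ergodic at some loads below capacity.
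\\

\noindent
{\bf Keywords:} CSMA, backoff, conflict graph, flow-level dynamics, time-scale separation, throughput optimality.
\end{abstract}

\section{Introduction}

In an ad-hoc wireless network, a transmitter appears with a file to send and disappears once the file is delivered. It does not know how many other transmitters are waiting. It can only probe a channel and, if the channel is busy, try again later. Can so simple a scheme use the full capacity of an arbitrary network?

Bonald and Feuillet \cite{BF12} gave a positive answer under the assumption that the schedule reaches equilibrium instantly after each flow arrival or departure. They justified this time-scale separation on finite time intervals when flow sizes tend to infinity, and they did without it for complete multipartite conflict graphs. They conjectured that CSMA is optimal on all graphs and for all flow sizes, in the sense that the joint process of flows and schedules is ergodic whenever the traffic lies in the interior of the capacity region. They also left open the effect of adaptive backoff.

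We show that these two questions are linked. We keep the model of \cite{BF12}, with Poisson flow arrivals, geometric numbers of packets, exponential timers and no collisions. We let a transmitter that has found the channel busy $m$ times in a row multiply its mean backoff time by $b_m$, where $1=b_0\le b_1\le\cdots$. The conjecture concerns the rule $b_m\equiv1$. Without any time-scale separation, we obtain three regimes.
\begin{itemize}
\item If $b_m$ grows faster than any polynomial and $b_m=o(b_0+\cdots+b_{m-1})$, as does $b_m=2^{\sqrt m}$, then CSMA is optimal on every multi-channel network, and the mean number of flows is finite (Theorem~\ref{th:stable}).
\item If $b_{2m}/b_m$ is bounded, as for constant, capped or polynomial backoff, then for each $\epsilon>0$ some network is transient at a fraction $\epsilon$ of its capacity (Theorem~\ref{th:poly}). For $b_m\equiv1$, a single graph with $O(1/\epsilon)$ vertices works for all flow sizes, attempt rates and numbers of channels. The conjecture is therefore false.
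\item If $b_m$ grows exponentially, then the backlog is sublinear in time throughout the interior of the capacity region (Theorem~\ref{th:rate}), but on every network ergodicity fails in part of that interior (Proposition~\ref{prop:expo}).
\end{itemize}
When $b_{m+1}/b_m$ and $b_{2m}/b_m$ have limits, these results identify the optimal rules exactly: they are those with $\log m\ll\log b_m\ll m$ (Theorem~\ref{th:class}).

The following picture explains the two thresholds. A group of transmitters that has been blocked for a time $t$ has an aggregate attempt rate of the order of the number of probes that one transmitter makes in time $t$. This rate increases with $t$, and so acts as a congestion signal that nobody has to measure. It must increase more slowly than any power of $t$, or else the schedule may freeze. On the other hand, a transmitter that has waited for a time $t$ must still probe at a rate much larger than $1/t$, or else its mean waiting time may be infinite.

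Section~\ref{sec:related} reviews earlier work and section~\ref{sec:model} defines the model. Section~\ref{sec:packet} studies the schedules selected under backoff, and section~\ref{sec:flow} derives the stability theorem. Polynomial and exponential backoff are the subjects of sections~\ref{sec:poly} and~\ref{sec:expo}, and section~\ref{sec:conc} lists open questions. Most proofs are gathered in the appendix.

\section{Related work}
\label{sec:related}

Optimal versions of CSMA imitate the maximum weight policy of Tassiulas and Ephremides \cite{TE92}. Jiang and Walrand \cite{JW10} tune the attempt rates from measured arrival and service rates. Rajagopalan, Shah and Shin \cite{RSS09,SS12} and Ghaderi and Srikant \cite{GS10} use slowly increasing functions of the queue lengths, together with an estimate of the largest queue. Shah, Shin and Tetali \cite{SST11} avoid message passing by letting each node learn the weights of its neighbors. We owe to these papers the principle that slowly varying weights give the schedule enough time to adapt. In all of them, a permanent node holds the whole queue of a link and sets its attempt rate. No such node exists in our setting.

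The closest work is that of Bonald and Feuillet \cite{BF10,BF12}, from which we take the model and the use of logarithmic weights in the drift analysis. Ghaderi, Ji and Srikant \cite{GJS12} prove flow-level stability without time-scale separation, but their algorithm needs the MAC-layer queue lengths and their maximum over the network. To our knowledge, no backoff rule run separately by each flow was previously known to be optimal on all graphs without this assumption.

On the negative side, Ghaderi, Borst and Whiting \cite{GBW14} discovered that slow mixing can destabilize queue-based random access. Their example has a load close to capacity, and its nodes release the medium with probability $o(x^{-\gamma})$, $\gamma>1$, when their queue has length $x$. They suggest that any positive power may cause instability in large graphs. Their theorem does not cover the model of \cite{BF12}, in which the channel is released after every packet and the attempt rate is linear in the backlog. Castiel \cite{C20} studies fluid limits for polynomial rates, and Zocca \cite{Z18} studies slow transitions between schedules in multi-channel networks with fixed rates.

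Backoff has mostly been analyzed on a single collision channel without carrier sensing. With an infinite population, Aldous \cite{A87} proved that binary exponential backoff is unstable, and Goldberg and Lapinskas \cite{GL26} extended this to every backoff rule. With finitely many queues, H{\aa}stad, Leighton and Rogoff \cite{HLR96} proved that superlinear polynomial backoff is stable. Rules between polynomial and exponential appear in the work of Bender et al.\ \cite{BFHKL05} on batch arrivals. In those models, backoff serves to avoid collisions. Here there are no collisions, and backoff serves to let the network move from one schedule to another.

\section{Model}
\label{sec:model}

\subsection{Network and feasible schedules}

There are $J$ channels and $K$ classes of links. Channel $j$ has a conflict graph $G_j=(V_j,E_j)$, whose vertices are the classes allowed to use it. Every class is allowed on some channel. A schedule is a vector $y\in\{0,1\}^{K\times J}$, in which $y_{kj}=1$ means that a class-$k$ link transmits on channel $j$. We write $y_k=\sum_jy_{kj}$ and $|y|=\sum_ky_k$, and denote the unit vectors by $e_{kj}$. The set $\Y$ of feasible schedules consists of those $y$ for which $\{k:y_{kj}=1\}$ is an independent set of $G_j$ for each $j$. Let $M$ be its cardinality.

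Apart from the counterexample of section~\ref{sec:poly}, we only use two properties of $\Y$: switching a link off preserves feasibility, and $e_{kj}\in\Y$ if and only if $k\in V_j$. Our results thus also apply to the flow-aware infrastructure mode of \cite{BF12}, where an access point runs one timer per flow and transmits on one channel at a time.

\subsection{Traffic and capacity region}

Class-$k$ flows arrive as a Poisson process of rate $\lambda_k>0$, each with its own link. A flow consists of a geometric number of packets with mean $\sigma_k\ge1$. Packet transmission times are exponential with mean $1/\varphi_k$. The traffic intensity is $\rho_k=\lambda_k\sigma_k$, and the capacity region $\cC$ is the convex hull of the vectors $(\varphi_ky_k)_{1\le k\le K}$, $y\in\Y$.

\subsection{Random access with backoff}

A \textit{backoff rule} is a nondecreasing sequence $(b_m)_{m\ge0}$ with $b_0=1$. We write
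$$
B_m=b_0+\cdots+b_{m-1},\qquad B_0=0.
$$
A packet becomes \textit{ready} when its flow arrives, or when the previous packet of its flow has been transmitted. It then enters stage $0$. A class-$k$ packet in stage $m$ waits for an exponential time of rate $\nu_k/b_m$, which we call its attempt rate. It then probes channel $j$ with probability $\beta_{kj}$, where $\beta_{kj}>0$ exactly when $k\in V_j$. If the current schedule $y$ satisfies $y+e_{kj}\in\Y$, the attempt succeeds and transmission begins. Otherwise the packet moves to stage $m+1$. A transmitter remembers nothing but the stage of its current packet.

Let $z_{km}$ be the number of class-$k$ packets waiting in stage $m$, and let $z_k=\sum_mz_{km}$. The number of class-$k$ flows is $x_k=z_k+y_k$. We write $|z|=\sum_kz_k$ and $|x|=\sum_kx_k$, and use capital letters for the corresponding processes. The aggregate attempt rates are
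$$
R_k=\sum_{m\ge0}z_{km}\frac{\nu_k}{b_m},\qquad R=\sum_{k=1}^KR_k.
$$

The pair $((Z_{km}(t)),Y(t))$ is a Markov process on a countable state space, and we denote its generator by $\Omega$. It does not explode, since its jump rate is $O(1+|x|)$ and $|x|$ increases only at arrivals. It is irreducible, since the network can always empty and a packet can reach any stage by probing a channel used by its own class. The network is \textit{stable} if this process is ergodic. A backoff rule is \textit{optimal} if every network, with any parameters $\varphi_k,\nu_k,\beta_{kj},\sigma_k$, is stable whenever $\rho$ is in the interior of $\cC$.

If $b_m\equiv1$, the stages play no role and $(X(t),Y(t))$ is itself Markov. The process $(X^N(t),Y^N(t))$ of the conjecture in \cite{BF12} is obtained by multiplying $\varphi_k$, $\nu_k$ and $\sigma_k$ by $N$. This multiplies both $\rho$ and $\cC$ by $N$.

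\section{Packet-level dynamics}
\label{sec:packet}

The rates $R_k$ change at every attempt, so the schedule does not evolve in a fixed environment. We show that it has nearly maximum weight all the same. Throughout, $C$ and $c$ are positive constants that may vary from line to line. They may depend on the model parameters and on $\epsilon$, but not on the state or on the time horizon.

\subsection{Attempt rates}

The attempt rate of a waiting packet never increases. An aggregate rate can thus only grow through new packets, and their contribution is small. Let $R_k^{(m)}(t)$ be the total attempt rate at time $t$ of the class-$k$ packets that became ready after the initial time and are in a stage less than $m$.

\begin{lemma}\label{lem:young}
There is a constant $A_k$, depending only on $\lambda_k+J\varphi_k$ and $\nu_k$, such that for any initial state, any $m\ge1$ and any $t,v\ge0$,
$$
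\Pb\Big(\sup_{t\le t'\le t+1}R_k^{(m)}(t')\ge A_km+v\Big)\le e^{-v}.
$$
\end{lemma}

\subsection{Occupation of the schedules}

The next lemma takes the place of the product-form distribution. It allows the attempt rates to fluctuate arbitrarily within a factor $\Gamma$, and it allows the small ones to vanish.

\begin{lemma}\label{lem:gibbs}
Let $w\in[1,\infty)^K$ and $\Gamma\ge1$, and define
$$
u(y)=\prod_{k=1}^Kw_k^{y_k},\qquad u^*=\max_{y\in\Y}u(y).
$$
Let $\tau$ be a bounded stopping time such that, for all $t<\tau$, we have $R_k(t)\le\Gamma w_k$ for every $k$, and $R_k(t)\ge w_k$ for every $k$ with $w_k>1$. Then for all $y\in\Y$,
$$
\E\int_0^\tau\ind_{\{Y(t)=y\}}\diff t\le C\,\Gamma^M\frac{u(y)}{u^*}\,\E\tau+C\big(\Gamma\max_kw_k\big)^{KJ},
$$
where $C$ does not depend on $w$, $\Gamma$ or $\tau$.
\end{lemma}

Define the weight function
$$
g(r)=1+\log(1+r).
$$
Given $\epsilon\in(0,1)$, we call a state \textit{inefficient} if
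$$
\sum_ky_kg(R_k)<\max_{y'\in\Y}\sum_ky'_kg(R_k)-\epsilon g(R).
$$
Let $\I$ be the set of inefficient states and let $\I_r=\I\cap\{r\le R<2r\}$. We set
\begin{equation}\label{eq:gamma}
D=2KJ+1,\qquad\delta=\frac{\epsilon}{2(M+KJ)},\qquad\gamma=\frac{4D}{\delta}.
\end{equation}

\begin{proposition}\label{prop:avg}
Assume that $b_m\ge m^\gamma$ for all large $m$. Then for any initial state and any $r\ge1$,
$$
\E\int_0^{r^D}\ind_{\I_r}\diff t\le Cr^{D-\epsilon/2}.
$$
\end{proposition}

Thus backoff produces by itself the part of time-scale separation that matters for stability.

\section{Flow-level dynamics}
\label{sec:flow}

\subsection{Stability region}

Our main result is the following.

\begin{theorem}\label{th:stable}
Consider any network with $\rho$ in the interior of $\cC$. There is $\gamma<\infty$, depending only on $\Y$ and the ratios $\rho_k/\varphi_k$, with the following property. If
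$$
b_m\ge m^\gamma\ \text{ for all large } m\qquad\text{and}\qquad\lim_{m\to\infty}\frac{b_m}{B_m}=0,
$$
then the network is stable and the stationary mean number of flows is finite. In particular, every backoff rule with $\log b_m/\log m\to\infty$ and $b_m/B_m\to0$ is optimal.
\end{theorem}

For instance, the rule $b_m=2^{\sqrt m}$ is optimal, and it requires no knowledge of the graph or of the traffic.

\subsection{A potential for unequal attempt rates}

The Lyapunov function of \cite{BF12} is a weighted sum of terms of order $x_k\log x_k$. It does not work here, because the schedule responds to $R_k$, which is not a function of $x_k$. We need a function that increases by about $g(R_k)$ when a packet becomes ready, decreases by $g(R_k)$ on average when an attempt succeeds, and does not increase when an attempt fails.

Let $h=(h_1,\ldots,h_n)$ be a list of positive rates with sum $|h|$. Let $\tau_1,\ldots,\tau_n$ be independent exponential variables with these rates, and define
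\begin{equation}\label{eq:Phi}
\Phi(h)=\E\int_0^\infty\psi\Big(\sum_{i=1}^nh_i\ind_{\{\tau_i>v\}}\Big)\diff v,\qquad\psi(r)=rg(r).
\end{equation}
This is the mean cost of clearing the list if every attempt succeeds and each success costs $g$ of the current total rate. The function $\Phi$ is symmetric and vanishes on the empty list. Let $h^{-i}$ be the list $h$ with its $i$-th entry removed.

\begin{lemma}\label{lem:Phi}
\begin{enumerate}
\item[(i)] For $n\ge1$, we have $\sum_ih_i\big(\Phi(h)-\Phi(h^{-i})\big)=|h|\,g(|h|)$ and $n\le\Phi(h)\le n\,g(|h|)$.
\item[(ii)] For $\eta>0$, we have $0\le\Phi(h,\eta)-\Phi(h)\le g(|h|+\eta)+1$.
\item[(iii)] The function $\Phi$ is nondecreasing in each entry.
\end{enumerate}
\end{lemma}

Let $\Phi_k$ be the value of $\Phi$ on the list of attempt rates of the waiting class-$k$ packets, and let
$$
F=\sum_k\frac{\sigma_k}{\varphi_k}\big(\Phi_k+y_kg(R_k)\big),\qquad
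\Delta=\sum_k\Big(\frac{\rho_k}{\varphi_k}-y_k\Big)g(R_k).
$$
By Lemma~\ref{lem:Phi}(i),
\begin{equation}\label{eq:Fsize}
c|x|\le F\le C|x|g(R).
\end{equation}

\begin{lemma}\label{lem:drift}
For any backoff rule, $\Omega F\le\Delta+C$. Moreover, there is a constant $C_1$ such that the function $F_2=F^2+C_1(KJ-|y|)g(R)^2$ satisfies
$$
\Omega F_2\le2F\Delta+C(F+1).
$$
\end{lemma}

When $\rho$ is in the interior of $\cC$ and $\epsilon$ is small, we have $\Delta\le-\epsilon g(R)$ outside $\I$. The contribution of the inefficient states is controlled by the following consequence of Proposition~\ref{prop:avg}.

\begin{lemma}\label{lem:ineff}
Assume that $b_m\ge m^\gamma$ for all large $m$, with $\gamma$ given by \eqref{eq:gamma}, and that the network starts empty. Then for all $T>0$,
$$
\E\int_0^Tg(R)\ind_\I\diff t\le CT,\qquad
\E\int_0^T|X|g(R)^2\ind_\I\diff t\le C\Big(T+\E\int_0^T|X|\diff t\Big).
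$$
\end{lemma}

These lemmas show that the backlog is drained when $R$ is large. There remain the states with many flows and a moderate value of $R$, in which most flows are in long backoff periods. From such states the network becomes idle with a probability bounded away from zero. The condition $b_m/B_m\to0$ ensures that these idle periods suffice to serve the old packets.

\section{Polynomial backoff}
\label{sec:poly}

We now consider rules such that, for some $L\ge1$,
\begin{equation}\label{eq:doubling}
\forall m\ge1,\quad b_{2m}\le Lb_m.
\end{equation}
They include $b_m=(m+1)^\gamma$ for any $\gamma\ge0$, and all bounded rules, such as exponential backoff with a cap.

\begin{theorem}\label{th:poly}
Assume \eqref{eq:doubling}, and fix $\epsilon\in(0,1)$, $J\ge1$, $\varphi,\nu>0$ and $\sigma\ge1$. There are a conflict graph, common to the $J$ channels, and an arrival rate $\lambda$ such that the following holds. If all classes have parameters $\lambda,\sigma,\varphi,\nu$ and probe the channels uniformly, then $\rho\in\epsilon\,\cC$ and the Markov process is transient. From a suitable initial state, the number of flows of every class grows linearly with positive probability.

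If $b_m\equiv1$, the graph can be chosen independently of $J,\varphi,\nu,\sigma$, with $O(1/\epsilon)$ vertices.
\end{theorem}

On this last graph, the process $(X^N(t),Y^N(t))$ of \cite{BF12} is transient for every $N$, although $X^N(t)$ converges to an ergodic process as $N\to\infty$. The order $1/\epsilon$ is that of the worst possible loss from giving up spatial reuse: on $K$ identical classes, serving one class at a time on each channel already achieves a fraction $1/K$ of the capacity region.

\paragraph{The sliding window network}
Fix an integer $s\ge4$. Two distinct classes $k,l\in\{1,\ldots,K\}$ conflict unless
$$
|k-l|<s\qquad\text{or}\qquad k\equiv l\pmod{2s}.
$$
The \textit{windows} are the sets $W_i=\{i,\ldots,i+s-1\}$, for $1\le i\le K'=K-s+1$. The independent sets are exactly the subsets of windows and the subsets of residue classes modulo $2s$. Indeed, suppose that an independent set contains two distinct congruent elements. An element not congruent to them would be at distance less than $s$ from both, which is impossible. If there are no such two elements, the set has diameter less than $s$.

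Using the $2s$ residue classes in turn gives every class the throughput $J\varphi/(2s)$, however large $K$ is. We take
\begin{equation}\label{eq:load}
\rho_k=\lambda\sigma=\epsilon\,\frac{J\varphi}{2s},
\end{equation}
so that $\rho$ lies in $\epsilon\,\cC$ and in the interior of $\cC$.

Suppose now that a channel is occupied by a window. The window can slide by one position when a single transmission ends. It can give way to a residue class only if $s-1$ of its classes are silent at the same time. Under \eqref{eq:doubling}, the attempt rates of overloaded classes grow at least as a power of time, so for large $s$ this may never happen. The window then wanders forever. It gives each class a throughput of order $1/K$, which keeps all classes overloaded. The appendix makes this argument precise.

\section{Exponential backoff}
\label{sec:expo}

\subsection{Throughput}

Theorem~\ref{th:stable} excludes the usual rule $b_m=2^m$. This rule nevertheless carries all the traffic. Let $\Lambda(T,d)$ be the number of packets that become ready in $[0,T)$ and wait more than $d$ time units before their transmission starts.

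\begin{theorem}\label{th:rate}
Assume that $\log b_m/\log m\to\infty$. For any initially empty network with $\rho$ in the interior of $\cC$,
$$
\lim_{d\to\infty}\limsup_{T\to\infty}\frac{\E\Lambda(T,d)}{T}=0\qquad\text{and}\qquad\lim_{T\to\infty}\frac{\E|X(T)|}{T}=0.
$$
\end{theorem}

\subsection{Loss of ergodicity}

A small proportion of the packets may still wait for a very long time. Let $J_k=\max_{y\in\Y}y_k$.

\begin{proposition}\label{prop:expo}
Assume that $q=\limsup_mb_m^{1/m}\in(1,\infty]$. Then the network is not stable if, for some class $k$,
$$
\frac{\rho_k}{\varphi_k}>J_k-1+\frac1q.
$$
\end{proposition}

The convex set $\cC$ has nonempty interior and contains a point with $k$-th coordinate $J_k\varphi_k$. Hence this condition holds at some interior points, for every network. With one class, one channel and $b_m=2^m$, it holds at any load above $1/2$.

\subsection{The optimal backoff rules}

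Combining the three regimes gives the following characterization.

\begin{theorem}\label{th:class}
Assume that $b_{m+1}/b_m$ and $b_{2m}/b_m$ have limits in $[1,\infty]$. Then the backoff rule is optimal if and only if
$$
\lim_{m\to\infty}\frac{\log b_m}{\log m}=\infty\qquad\text{and}\qquad\lim_{m\to\infty}\frac{\log b_m}{m}=0.
$$
\end{theorem}

\bp
Let $q$ and $q'$ be the two limits. Then $\log b_m/m\to\log q$ and, by monotonicity, $\log b_m/\log m\to\log_2q'$. If $q'<\infty$, the rule is not optimal by Theorem~\ref{th:poly}. If $q>1$, it is not optimal by Proposition~\ref{prop:expo}. Suppose that $q=1$ and $q'=\infty$. For each $n$, we have $B_m/b_m\ge\sum_{i=1}^nb_{m-i}/b_m\to n$. Hence $b_m/B_m\to0$, and Theorem~\ref{th:stable} applies.
\ep

\section{Conclusion}
\label{sec:conc}

In the model of \cite{BF12}, time-scale separation can overestimate the stability region of CSMA by an arbitrarily large factor, whatever the flow size. Optimality is restored if each transmitter counts its consecutive failures and backs off at a regular pace between polynomial and exponential. No queue length, traffic measurement or message is needed.

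Several questions remain. Collisions are absent from the model, and the results of \cite{A87,GL26} suggest that they may matter greatly when the number of transmitters is unbounded. We have not treated general flow size distributions, or irregular rules that alternate between the three regimes. Our constants are far too large to give useful delay estimates. Finally, the sliding window network is large and does not come from a geometric interference model. It would be interesting to know on which graphs constant backoff is optimal.

\appendix

\section*{Appendix}

We construct the process from independent Poisson processes: the class-$k$ arrivals and, for each pair $(k,j)$, a process of rate $\varphi_k$ of potential ends of transmission. Their superposition for class $k$ is a Poisson process $\Pi_k$ of rate $\bar\lambda_k=\lambda_k+J\varphi_k$, and class-$k$ packets become ready only at points of $\Pi_k$. Each point, and each packet waiting initially, carries independent unit exponential variables $\xi_0,\xi_1,\ldots$ The corresponding packet spends the time $\xi_mb_m/\nu_k$ in stage $m$, if it visits that stage. Stopping times refer to the history of the network, including the identities of the packets.

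We use Dynkin's formula in the following form. If $f,f_+,f_-$ are nonnegative functions of the state and $\Omega f\le f_+-f_-$, then
\begin{equation}\label{eq:dynkin}
\E\int_0^Tf_-\diff t\le f(\text{initial state})+\E\int_0^Tf_+\diff t.
\end{equation}
This follows by stopping at the $n$-th jump and letting $n\to\infty$.

\paragraph{Proof of Lemma \ref{lem:young}}
As in \cite{A87}, we compare with a system in which every attempt fails. Start a fictitious packet at each point of $\Pi_k$, and let it go through all the stages using the marks of that point. The numbers $\hat Z_i(t)$ of fictitious packets in stage $i$ at time $t$ are independent Poisson variables with means at most $\bar\lambda_kb_i/\nu_k$. They are independent of the number $N$ of points of $\Pi_k$ in $(t,t+1]$. Since stages only increase, the supremum in the lemma is at most
$$
\hat R=\sum_{i<m}\frac{\nu_k}{b_i}\hat Z_i(t)+\nu_kN.
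$$
The function $a\mapsto(e^a-1)/a$ is increasing and $b_i\ge1$, so
$$
\log\E e^{\hat R}\le m\bar\lambda_k\frac{e^{\nu_k}-1}{\nu_k}+\bar\lambda_k(e^{\nu_k}-1)\le A_km,
$$
with $A_k=\bar\lambda_k(e^{\nu_k}-1)(1+1/\nu_k)$. Markov's inequality gives the result.
\ep

\paragraph{Proof of Lemma \ref{lem:gibbs}}
\textit{Step 1: an averaged chain.}
Let $\mu(y)=\E\int_0^\tau\ind_{\{Y(t)=y\}}\diff t$. Define a generator $Q$ on $\Y$ by
$$
Q(y+e_{kj},y)=\varphi_k,\qquad
Q(y,y+e_{kj})=\frac{\beta_{kj}}{\mu(y)}\,\E\int_0^\tau R_k(t)\ind_{\{Y(t)=y\}}\diff t
$$
whenever $y$ and $y+e_{kj}$ are in $\Y$. If $\mu(y)=0$, we take $Q(y,y+e_{kj})=\beta_{kj}w_k$. For any function $\chi$ on $\Y$, Dynkin's formula gives
\begin{equation}\label{eq:balance}
\sum_{y'}\mu(y')\,Q\chi(y')=\E\big[\chi(Y(\tau))-\chi(Y(0))\big].
\end{equation}

Consider the chain with generator $Q$. In any nonzero schedule, its mean holding time is at most $1/\min_k\varphi_k$, and its next jump switches a link off with probability at least $c/(\Gamma\max_kw_k)$. Its mean hitting time of $0$ is therefore at most $\Theta=C(\Gamma\max_kw_k)^{KJ}$. In particular, it has a unique stationary distribution $\pi$, and $\pi(0)>0$.

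Fix $y$, and let $\chi(y')$ be the mean integral of $\ind_{\{y\}}-\pi(y)$ along this chain, started at $y'$ and stopped at $0$. Then $|\chi|\le\Theta$, and $Q\chi=\pi(y)-\ind_{\{y\}}$ outside $0$. Both sides have mean zero under $\pi$, so the equality also holds at $0$. By \eqref{eq:balance},
$$
\mu(y)\le\pi(y)\,\E\tau+2\Theta.
$$
It remains to show that $\pi(y)\le C\Gamma^Mu(y)/u^*$.

\medskip\noindent
\textit{Step 2: a spanning tree.}
Call class $k$ \textit{heavy} if $w_k>1$ and \textit{light} if $w_k=1$. Call a schedule \textit{pure} if no light class is active in it. Regard $\Y$ as a graph with edges $\{y,y+e_{kj}\}$, and give such an edge the conductance $\omega(y,y+e_{kj})=u(y+e_{kj})$. For adjacent schedules $y,y'$, the assumptions give
\begin{equation}\label{eq:Qbounds}
Q(y,y')\le C\,\Gamma\,\frac{\omega(y,y')}{u(y)},\qquad Q(y,y')\ge c\,\frac{\omega(y,y')}{u(y)},
\end{equation}
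except that the lower bound may fail if the move from $y$ to $y'$ switches on a light class.

For a spanning tree $\mathcal T$, let $\omega(\mathcal T)$ be the product of its conductances. Recall that $\mathcal T$ maximizes this product if and only if, for every edge $e$ of the graph, the path in $\mathcal T$ between the ends of $e$ has all its conductances at least $\omega(e)$. Let $y^*$ be a pure schedule with $u(y^*)=u^*$. We construct a maximal tree $\mathcal T^*$ in which no move towards $y^*$ switches on a light class.

Start from a maximal spanning tree $\mathcal T_0$ of the connected subgraph of pure schedules. Then join each impure schedule $y$ to a parent, chosen as follows. If a heavy class can be switched on, switch on one with the largest $w_k$. Otherwise, switch off a light link. In both cases, the chosen edge has the largest conductance among all edges at $y$. Each such move adds a heavy link or removes a light one, so following parents leads to a pure schedule $p(y)$. We set $p(y)=y$ if $y$ is pure. This defines a spanning tree $\mathcal T^*$ with the required orientation property.

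To see that $\mathcal T^*$ is maximal, take an edge $\{y,y'\}$ of conductance $a$. By the choice of parents, all conductances on the paths from $y$ to $p(y)$ and from $y'$ to $p(y')$ are at least $a$. We thus have a walk from $p(y)$ to $p(y')$ with conductances at least $a$. Delete the light links from every schedule of this walk. Each edge either collapses or keeps its conductance, so we obtain such a walk among pure schedules. As $\mathcal T_0$ is maximal, its path from $p(y)$ to $p(y')$ also has conductances at least $a$. The same then holds for the path from $y$ to $y'$ in $\mathcal T^*$.

\medskip\noindent
\textit{Step 3: conclusion.}
We use the Markov chain tree theorem \cite{AT89}, which also serves in \cite{SST11} to study a non-reversible version of CSMA. For a finite chain with a single closed class, it states that $\pi(y)$ is proportional to the sum, over all spanning trees oriented towards $y$, of the product of the transition rates along the edges. By \eqref{eq:Qbounds}, this sum is at most
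$C\Gamma^M\omega(\mathcal T^*)u(y)/\prod_{y'}u(y')$.
For the root $y^*$, the tree $\mathcal T^*$ alone contributes at least
$c\,\omega(\mathcal T^*)u^*/\prod_{y'}u(y')$.
Hence $\pi(y)\le\pi(y)/\pi(y^*)\le C\Gamma^Mu(y)/u^*$.
\ep

\paragraph{Proof of Proposition \ref{prop:avg}}
It suffices to consider large $r$. Let $\ell=r^D$ and $m=\lceil r^{\delta/2}\rceil$. Then $b_m\ge\ell^2$, so any set of at most $\ell^2$ packets in stages at least $m$ has total attempt rate at most $\max_k\nu_k$.

Write $R_k=R_k^{\rm old}+R_k^{\rm new}$, where the second term is due to the packets that became ready after time $0$. With probability at least $1-C/\ell$, at most $\ell^2$ packets become ready in $[0,\ell]$. By Lemma~\ref{lem:young}, with probability at least $1-K(\ell+1)e^{-m}$, we have $R_k^{(m)}\le(A_k+1)m$ on $[0,\ell]$ for all $k$. Therefore, for large $r$ and any initial state,
\begin{equation}\label{eq:new}
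\Pb\Big(\sup_{t\le\ell}\sum_kR_k^{\rm new}(t)>r^\delta\Big)\le\frac1r.
\end{equation}
The same argument shows that, if the network starts empty, then for large $r$ and all $t$,
\begin{equation}\label{eq:few}
\Pb\big(R(t)\ge r,\ |X(t)|\le\ell^2\big)\le Ke^{-m}.
\end{equation}

By the strong Markov property at the first time when $R<2r$, we may assume that $R(0)<2r$. Let $\zeta$ be the minimum of $\ell$ and the first time when $\sum_kR_k^{\rm new}>r^\delta$. Let $w_k(t)$ be the largest of the numbers $1,2,4,\ldots$ that does not exceed $\max(1,R_k^{\rm old}(t))$. Each $R_k^{\rm old}$ is nonincreasing. Hence $[0,\zeta)$ is divided by stopping times into at most $1+K\log_2(2r)$ phases, on each of which $w$ is constant.

Let $\Gamma=3r^\delta$. Before $\zeta$, we have $R_k\le2w_k+r^\delta\le\Gamma w_k$, and $R_k\ge w_k$ whenever $w_k>1$. In particular,
$$
\log w_k\le g(R_k)\le\log w_k+\log\Gamma+2.
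$$
If the state is in $\I_r$, it follows that the schedule satisfies
$$
\frac{u(y)}{u^*}\le C\,\Gamma^{KJ}r^{-\epsilon}.
$$
Apply Lemma~\ref{lem:gibbs} to these schedules in each phase, conditionally on the past at the start of the phase. The lengths of the phases add up to at most $\ell$, and $\Gamma\max_kw_k\le6r^2$. Using \eqref{eq:new} for the time after $\zeta$, we get
$$
\E\int_0^\ell\ind_{\I_r}\diff t\le C\,\Gamma^{M+KJ}r^{-\epsilon}\ell+Cr^{2KJ}\log(2r)+\frac\ell r.
$$
By \eqref{eq:gamma}, each term is at most $Cr^{D-\epsilon/2}$.
\ep

\paragraph{Proof of Lemma \ref{lem:Phi}}
The smallest of the $\tau_i$ has mean $1/|h|$, and it is the $i$-th with probability $h_i/|h|$. By the memoryless property,
$$
\Phi(h)=g(|h|)+\sum_i\frac{h_i}{|h|}\Phi(h^{-i}).
$$
This is the identity in (i). The bounds in (i) follow by induction, since $g$ is increasing and at least $1$.

Let $\Sigma(v)=\sum_ih_i\ind_{\{\tau_i>v\}}$, and let $\xi$ be an independent unit exponential variable. By \eqref{eq:Phi},
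$$
\Phi(h,\eta)-\Phi(h)=\E\int_0^\infty e^{-\eta v}\big(\psi(\Sigma(v)+\eta)-\psi(\Sigma(v))\big)\diff v
=\E\int_0^1\psi'\big(\Sigma(\xi/\eta)+a\eta\big)\diff a.
$$
The derivative $\psi'(r)=g(r)+r/(1+r)$ is positive, increasing and at most $g(r)+1$. This gives (ii). Since $\Sigma$ is nonincreasing, the last expression is nondecreasing in $\eta$. By symmetry, this gives (iii).
\ep

\paragraph{Proof of Lemma \ref{lem:drift}}
A failed attempt leaves $y$ unchanged and does not increase any attempt rate. By Lemma~\ref{lem:Phi}(iii), it increases neither $F$ nor $F_2$. It is therefore enough to prove the two bounds for the generator $\Omega'$ obtained by omitting failed attempts.

Consider the effect of the other class-$k$ transitions on $\Phi_k+y_kg(R_k)$. We use Lemma~\ref{lem:Phi}(ii) and the bound $g(R_k+\nu_k)\le g(R_k)+\nu_k$.
\begin{itemize}
\item A flow arrives at rate $\lambda_k$. The change is at most $g(R_k)+C$.
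\item The last packet of a flow ends at rate $y_k\varphi_k/\sigma_k$. The change is $-g(R_k)$.
\item Another packet ends at rate at most $J\varphi_k$, and its successor becomes ready. The change is at most
$$
g(R_k+\nu_k)+1+(y_k-1)g(R_k+\nu_k)-y_kg(R_k)\le C.
$$
\item A waiting packet with attempt rate $h_i$ succeeds at rate $h_if_k(y)$, where $f_k(y)=\sum_j\beta_{kj}\ind_{\{y+e_{kj}\in\Y\}}$. The change is at most $\Phi(h^{-i})-\Phi(h)+g(R_k)$. By Lemma~\ref{lem:Phi}(i), these transitions together have a nonpositive drift.
\end{itemize}
Multiplying by $\sigma_k/\varphi_k$ and summing over $k$ gives $\Omega'F\le\Delta+C$.

Each of these transitions changes $F$ by at most $\sqrt{C_1}\,g(R)$ in absolute value, for some constant $C_1$. Let $S=\sum_kR_kf_k(y)$ be the total rate of successes. The remaining transitions have a bounded total rate, so
$$
\Omega'(F^2)\le2F(\Delta+C)+C_1(S+C)g(R)^2.
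$$
A success decreases $(KJ-|y|)g(R)^2$ by at least $g(R)^2$, and the remaining transitions increase it by at most $Cg(R)^2$. The terms in $S$ thus cancel, and
$$
\Omega'F_2\le2F\Delta+CF+Cg(R)^2.
$$
Finally, $g(R)^2\le C(1+R)\le C(1+|x|)\le C(1+F)$.
\ep

\paragraph{Proof of Lemma \ref{lem:ineff}}
We show that, for large $r$,
\begin{equation}\label{eq:levels}
\E\int_0^T\ind_{\I_r}\diff t\le Cr^{-\epsilon/2}\,T,\qquad
\E\int_0^T|X|\ind_{\I_r}\diff t\le Cr^{-\epsilon/2}\Big(T+\E\int_0^T|X|\diff t\Big).
\end{equation}
The lemma follows, because $g(2r)^2r^{-\epsilon/2}$ is summable over the powers of two and the states with bounded $R$ contribute an admissible amount.

Let $\ell=r^D$. If $\ell\le T$, cover $[0,T]$ with at most $2T/\ell$ intervals of length $\ell$ and apply Proposition~\ref{prop:avg} to each. If $\ell>T$, apply \eqref{eq:new}, noting that all packets are new. This proves the first bound.

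For $n\ge1$, let $\underline X_n$ be the minimum of $|X|$ over $[(n-1)\ell,n\ell]$, and let $\underline X_0=0$. Let $N_n$ be the number of flow arrivals in $[(n-1)^+\ell,(n+1)\ell]$. For $t\in[n\ell,(n+1)\ell)$, we have $|X(t)|\le\underline X_n+N_n$. Hence, at such times,
$$
|X|\ind_{\I_r}\le\ell^2\ind_{\{R\ge r,\,|X|\le\ell^2\}}+2N_n\ind_{\{N_n>\ell^2/2\}}+2\underline X_n\ind_{\I_r}.
$$
The first term has mean at most $C/r$ by \eqref{eq:few}. The second has mean at most $8\,\E N_n^3/\ell^4\le C/\ell$. For the third, the Markov property at time $n\ell$ and Proposition~\ref{prop:avg} give, for $n\ge1$,
$$
\E\int_{n\ell}^{(n+1)\ell}\underline X_n\ind_{\I_r}\diff t\le Cr^{-\epsilon/2}\ell\,\E\underline X_n\le Cr^{-\epsilon/2}\,\E\int_{(n-1)\ell}^{n\ell}|X|\diff t.
$$
Summing over all $n$ with $n\ell\le T$ proves the second bound in \eqref{eq:levels}.
\ep

\paragraph{Proof of Theorem \ref{th:stable}}
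Choose $\epsilon\in(0,1)$ such that the vector $(\rho_k+2\epsilon\varphi_k)_k$ lies in $\cC$, and let $\gamma$ be given by \eqref{eq:gamma}. Then
$$
\sum_k\Big(\frac{\rho_k}{\varphi_k}+2\epsilon\Big)g(R_k)\le\max_{y'\in\Y}\sum_ky'_kg(R_k).
$$
Since $\sum_kg(R_k)\ge g(R)$, we obtain
\begin{equation}\label{eq:Delta}
\Delta\le-\epsilon g(R)+KJ\,g(R)\ind_\I.
\end{equation}
Start from the empty state and take $T\ge1$. Let $G(T)=\E\int_0^T|X|\diff t$, which is finite because $\E|X(t)|\le Ct$.

\medskip\noindent
\textit{Step 1: large attempt rates.}
By Lemma~\ref{lem:drift} and \eqref{eq:Delta}, there is a constant $C_2$ such that
$$
\Omega F_2\le-2\epsilon Fg(R)+2KJ\,Fg(R)\ind_\I+C_2(F+1).
$$
If $g(R)\ge C_2/\epsilon$, then $C_2F\le\epsilon Fg(R)$. Otherwise, $C_2F\le C|x|$ by \eqref{eq:Fsize}. Using \eqref{eq:Fsize} again, we get
$$
\Omega F_2\le-c|x|g(R)+C\big(1+|x|+|x|g(R)^2\ind_\I\big).
$$
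By \eqref{eq:dynkin} and Lemma~\ref{lem:ineff}, there is a constant $C_3$ such that
$$
\E\int_0^T|X|g(R)\diff t\le C_3\big(T+G(T)\big).
$$
Fix $r_1$ with $g(r_1)\ge2C_3$. The states with $R>r_1$ then contribute at most $(T+G(T))/2$ to $G(T)$. As $|z|\ge|x|-KJ$, it follows that
\begin{equation}\label{eq:calm}
\E\int_0^T|Z|\ind_{\{R\le r_1\}}\diff t\ge\frac{G(T)}2-CT.
\end{equation}

\medskip\noindent
\textit{Step 2: idle periods.}
Consider the event that, during one unit of time, no flow arrives, no attempt is made, and every packet in transmission ends and is the last of its flow. From any state with $R\le r$, its probability is at least some $p(r)>0$. It leaves the waiting packets unchanged and brings the schedule to $0$. By \eqref{eq:calm} and the Markov property,
\begin{equation}\label{eq:idle}
\E\int_0^{T+1}|Z|\ind_{\{Y=0\}}\diff t\ge p(r_1)\frac{G(T)}2-CT.
\end{equation}

\medskip\noindent
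\textit{Step 3: old packets.}
Let $a=4/p(r_1)$. Since $b_m/B_m\to0$, there is a constant $B$ such that $B_m+B\ge ab_m$ for all $m$. Define
$$
U=\sum_{k,m}z_{km}\frac{B_m+B}{\nu_k},\qquad\Psi=\sum_{k,m}z_{km}\frac{B_m+B}{b_m}\ge a|z|.
$$
A class-$k$ packet in stage $m$ fails at rate at most $\nu_k/b_m$, which adds $b_m/\nu_k$ to $U$. New packets contribute a bounded drift. Successes decrease $U$, and every attempt succeeds when $y=0$. Hence
$$
\Omega U\le C+|z|-\Psi\ind_{\{y=0\}}.
$$
Since $G(T+1)\le G(T)+CT$, inequality \eqref{eq:dynkin} yields
\begin{equation}\label{eq:Psi}
\E\int_0^{T+1}\Psi\ind_{\{Y=0\}}\diff t\le G(T)+CT.
\end{equation}
By \eqref{eq:idle} and the choice of $a$, the left-hand side is at least $2G(T)-CT$. We conclude that
\begin{equation}\label{eq:mean}
G(T)\le CT.
\end{equation}

\medskip\noindent
\textit{Step 4: ergodicity.}
A bound on $|x|$ does not confine the process to a finite set, since the stages are unbounded. However, $R\le C|x|$, so by \eqref{eq:mean} there is $r_2$ such that the mean time spent in $\{R\le r_2\}$ during $[0,T]$ is at least $T/2$. As in Step 2,
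$$
\E\int_0^{T+1}\ind_{\{Y=0\}}\diff t\ge p(r_2)\frac T2.
$$
By \eqref{eq:Psi} and \eqref{eq:mean}, there is $n$, independent of $T$, such that the mean time spent in $\{y=0,\ \Psi\le n\}$ during $[0,T+1]$ is at least $p(r_2)T/4$. This set is finite, because $(B_m+B)/b_m$ is at least $a$ and tends to infinity. An irreducible process that spends a positive mean fraction of time in a finite set is ergodic. The stationary mean of $|x|$ is finite by \eqref{eq:mean} and Fatou's lemma.
\ep

\paragraph{Proof of Theorem \ref{th:poly}}
Let $\theta=1/(1+\log_2L)$, and fix an integer $s\ge4$ with $(s-2)\theta>1$. Define $\lambda$ by \eqref{eq:load}. Let $A$ be the constant of Lemma~\ref{lem:young}, which does not depend on $K$, and set
$$
\kappa_1=\frac{\lambda}{16L^3},\qquad\kappa_2=4\lambda+A+1.
$$
If $b_m\equiv1$, we take $L=1$ and $s=4$, and we replace $\kappa_2$ by $2\lambda$. Consider the sliding window network with
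\begin{equation}\label{eq:K}
K'=\Big\lceil\frac{16s^2}{\epsilon}\Big(\frac{\kappa_2}{\kappa_1}\Big)^s\,\Big\rceil
\end{equation}
windows. If $b_m\equiv1$, then $K'=\lceil2^{28}/\epsilon\rceil$, which depends on $\epsilon$ only.

It is convenient to start the clock at a large time $t_0$. Constants below do not depend on $t_0$ or $n$. Let $t_n=2^nt_0$, let $I_n=[t_{n-1},t_n)$ for $n\ge1$, and let
$$
H_n=\min\{m\ge1:mb_m\ge\nu t_n\}.
$$
For large $t_0$, we have $H_n\le2(H_n-1)$. Moreover, \eqref{eq:doubling} implies $b_m\le Cm^{\log_2L}$ for $m\ge1$. Therefore
\begin{equation}\label{eq:H}
\nu t_n\le H_nb_{H_n}\le2L\nu t_n,\qquad H_n\ge c\,t_n^\theta.
\end{equation}
At time $t_0$, the window $W_1$ is active on every channel, and every class has $\lceil\lambda t_0\rceil$ waiting packets, all in stage $H_0$. Let $\zeta$ be the first time $t\ge t_0$ at which one of the following conditions fails:
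\begin{enumerate}
\item[(a)] at least two classes are active on each channel;
\item[(b)] $\kappa_1H_n\le R_k(t)\le\kappa_2H_n$ for all $k$, where $n$ is such that $t\in I_n$.
\end{enumerate}
If $\zeta<\infty$, then by right continuity one of them fails at time $\zeta$ itself. We say that an event is \textit{likely} if its probability tends to $1$ as $t_0\to\infty$.

\medskip\noindent
\textit{Step 1: attempt rates.}
We claim that the following three properties are likely to hold for all $k$ and all $n\ge1$.

First,
\begin{equation}\label{eq:lln}
\Big|Z_k(t)-\lambda t+\frac\varphi\sigma\int_{t_0}^tY_k(t')\diff t'\Big|\le\frac{\lambda t}4,\qquad t\in I_n.
\end{equation}
Indeed, up to a bounded term, the expression inside the absolute value is a martingale with variance at most $Ct$. By Doob's inequality, \eqref{eq:lln} fails with probability at most $C/t_n$.

Second, no packet reaches stage $3H_n$ before $t_n$. By \eqref{eq:H}, the marks of such a packet would satisfy $\xi_{H_n}+\cdots+\xi_{3H_n-1}\le H_n$. This has probability at most $(e/4)^{H_n}$ by Chernoff's bound, and the mean number of marked points and initial packets is at most $Ct_n$.

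Third, $R_k^{(H_n)}\le(A+1)H_n$ on $I_n$. By Lemma~\ref{lem:young}, this fails with probability at most $Ct_ne^{-H_n}$.

The sum of these bounds over $k$ and $n$ tends to $0$, which proves the claim. Assume now that the three properties hold, and let $t\in I_n$. By \eqref{eq:lln}, $Z_k(t)\le2\lambda t_n$. By \eqref{eq:H}, the initial packets contribute at most $\lceil\lambda t_0\rceil H_0/t_0\le2\lambda H_n$ to $R_k(t)$, and the packets in stages at least $H_n$ contribute at most $2\lambda H_n$. The other packets contribute at most $(A+1)H_n$. Hence $R_k(t)\le\kappa_2H_n$. If $b_m\equiv1$, this bound follows directly from $R_k=\nu Z_k\le2\lambda H_n$. Moreover,
\begin{equation}\label{eq:lower}
Z_k(t)\ge\frac{\lambda t}4\quad\Longrightarrow\quad R_k(t)\ge\frac{\lambda t_n}8\,\frac{\nu}{L^2b_{H_n}}\ge\kappa_1H_n.
\end{equation}

\medskip\noindent
\textit{Step 2: the channels are trapped.}
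Fix a channel, and let $S(t)$ be the set of classes active on it. A subset of a window with at least two elements is not contained in a residue class. Hence $S(t)$ remains a subset of a window up to time $\zeta$.

Consider the times in $[t_{n-1},\zeta)$. The size $|S|$ decreases at rate at most $s\varphi$. When $|S|<s$, it increases at rate at least $\kappa_1H_n/J$. Let $\eta_n=s\varphi J/(\kappa_1H_n)$, which is less than $1$ for large $t_0$. Then $\eta_n^{|S|}$ has nonpositive drift while $2\le|S|\le s-1$. By optional stopping, after a jump from $s$ to $s-1$ during $I_n$, the probability that $|S|$ reaches $1$ by time $\zeta$ and before returning to $s$ is at most $\eta_n^{s-2}$. The mean number of such jumps is at most $s\varphi t_n$. The probability that $\zeta<\infty$ and (a) fails at $\zeta$ is therefore at most
$$
C\sum_{n\ge1}t_n\eta_n^{s-2}\le C\sum_{n\ge1}t_n^{1-(s-2)\theta},
$$
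which tends to $0$ as $t_0\to\infty$.

\medskip\noindent
\textit{Step 3: the windows share the time.}
Fix a channel and $n\ge1$, and let $I=I_n\cap[t_0,\zeta)$. Let $T_d$ be the mean time in $I$ during which $|S|=d$. The number of jumps from $d$ to $d+1$ exceeds the number of jumps from $d+1$ to $d$ by at most one. Thus $\kappa_1H_nT_d/J\le s\varphi T_{d+1}+1$ for $2\le d<s$, which gives
\begin{equation}\label{eq:Td}
T_{s-1}+H_n\sum_{d=2}^{s-2}T_d\le C\Big(1+\frac{t_n}{H_n}\Big).
\end{equation}

Let $r_k(t)$ be the projection of $R_k(t)/H_n$ on $[\kappa_1,\kappa_2]$, so that $r_k=R_k/H_n$ on $I$. Let $u_i=\prod_{k\in W_i}r_k$. For a fixed $i<K'$, define
$$
\chi(r,S)=\begin{cases}
1/u_i&\text{if }S=W_i\cap W_{i+1},\\
1/u_i+1/u_{i+1}&\text{if }S\ne W_i\cap W_{i+1},\ |S|\ge s-1\text{ and }S\subset W_l\text{ for some }l>i,\\
0&\text{otherwise.}
\end{cases}
$$
Let $\Xi$ be the sum of $\chi(r(t-),S(t))-\chi(r(t-),S(t-))$ over the jump times of $S$ in $(t_{n-1}\wedge\zeta,t_n\wedge\zeta]$. We estimate $\Xi$ in two ways.

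The function $\chi$ is bounded and Lipschitz in $r$. By telescoping, $|\Xi|$ is at most $C$ plus $C$ times the total variation of $r$ on this interval. Now $R_k$ starts below $\kappa_2H_n$, is nonnegative, and increases only by $\nu$ when a packet becomes ready. Its mean total variation is thus at most $\kappa_2H_n+Ct_n$, and so $\E|\Xi|\le C(1+t_n/H_n)$.

On the other hand, $\Xi$ is the integral of its drift over $I$, plus a martingale. The martingale has variance at most $Ct_n$, since $S$ makes at most $Ct_n$ jumps on average. The drift equals $\varphi/u_i$ when $S=W_i$, equals $-\varphi/u_{i+1}$ when $S=W_{i+1}$, and vanishes at the other windows. When $S=W_i\cap W_{i+1}$, only classes $i$ and $i+s$ can be switched on, and these transitions contribute
$$
\frac{H_n}J\Big(\frac{r_{i+s}}{u_{i+1}}-\frac{r_i}{u_i}\Big)=0.
$$
At the other sets of size $s-1$, switching a class on does not change $\chi$. The drift is therefore $O(1)$ when $|S|=s-1$, and it is $O(H_n)$ when $|S|\le s-2$. With \eqref{eq:Td}, we obtain
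$$
\E\,\Big|\int_I\Big(\frac{\ind_{\{S=W_i\}}}{u_i}-\frac{\ind_{\{S=W_{i+1}\}}}{u_{i+1}}\Big)\diff t\,\Big|
\le C\Big(\frac{t_n}{H_n}+\sqrt{t_n}\Big)\le Ct_n^{1-\theta/2}.
$$

The $K'$ integrals $\int_I\ind_{\{S=W_i\}}u_i^{-1}\diff t$ are thus equal up to errors of mean $O(t_n^{1-\theta/2})$, and their sum is at most $t_{n-1}/\kappa_1^s$. Up to such an error, each window is active during $I$ for a time at most $(\kappa_2/\kappa_1)^st_{n-1}/K'$. A class belongs to at most $s$ windows, there are $J$ channels, and \eqref{eq:Td} bounds the time during which $|S|<s$. By \eqref{eq:load} and \eqref{eq:K},
$$
\frac\varphi\sigma\int_IY_k\diff t\le\frac{\lambda t_{n-1}}8+\mathcal E_{kn},
$$
where $\mathcal E_{kn}\ge0$ and $\E\,\mathcal E_{kn}\le Ct_n^{1-\theta/2}$. By Markov's inequality, it is likely that $\mathcal E_{kn}\le\lambda t_{n-1}/8$ for all $k$ and $n$. Summing over the intervals, it is likely that
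\begin{equation}\label{eq:service}
\frac\varphi\sigma\int_{t_0}^tY_k(t')\diff t'\le\frac{\lambda t}2\qquad\text{for all $k$ and all finite }t\le\zeta.
\end{equation}

\medskip\noindent
\textit{Step 4: conclusion.}
On the likely events of Steps 1 and 3, inequalities \eqref{eq:lln} and \eqref{eq:service} give $Z_k(t)\ge\lambda t/4$ for all finite $t\le\zeta$. By \eqref{eq:lower} and the upper bound of Step 1, condition (b) cannot fail at $\zeta$. By Step 2, it is likely that (a) does not fail at $\zeta$ either. For large $t_0$, we thus have with positive probability $\zeta=\infty$ and $X_k(t)\ge\lambda t/4$ for all $k$ and all $t\ge t_0$. The process is irreducible, hence transient.
\ep

\paragraph{Proof of Theorem \ref{th:rate}}
Choose $\epsilon$ as in the proof of Theorem~\ref{th:stable}. Lemma~\ref{lem:drift} and \eqref{eq:Delta} give $\Omega F\le-\epsilon g(R)+KJ\,g(R)\ind_\I+C$. By \eqref{eq:dynkin} and Lemma~\ref{lem:ineff},
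\begin{equation}\label{eq:log}
\E\int_0^Tg(R)\diff t\le CT.
\end{equation}
We show that this is incompatible with many long waits. Let $\underline\nu$ and $\bar\nu$ be the smallest and largest of the $\nu_k$. Fix $r\ge1$, $v\ge4\bar\nu$, $m\ge1$ and $d\ge vb_m/\underline\nu$, and let $T\ge d$ be an integer. The constants below do not depend on these five numbers.

Let $S=\{t\in[0,2T]:R(t)>r\}$. By \eqref{eq:log}, its Lebesgue measure satisfies $\E|S|\le CT/g(r)$. Call an integer $n\in[0,T)$ \textit{bad} if $|S\cap[n,n']|>(n'-n)/2$ for some integer $n'>n$. Covering the bad integers from left to right by disjoint intervals $[n,n')$ of this kind shows that there are at most $2|S|$ of them. Among the packets that become ready in $[0,T)$, call \textit{bad} those that do so in $[n,n+1)$ for a bad $n$, and call the others \textit{good}. The number of packets that become ready in a unit interval has a bounded second moment. By the Cauchy--Schwarz inequality, the mean number of bad packets is at most $CT/\sqrt{g(r)}$.

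For a packet $i$ that becomes ready at time $s_i<T$, let $h_i(t)$ be its attempt rate, set to $0$ after its success, and let $U_i=\int_{s_i}^{2T}h_i(t)\diff t$. If the packet is good, then $|S\cap[s_i,t]|\le(t-s_i)/2+1$ for all $t\ge s_i$. The function $h_i$ is nonincreasing and at most $\bar\nu$. Integrating over its level sets, we get
$$
\int_{s_i}^{2T}h_i\ind_S\diff t\le\frac{U_i}2+\bar\nu.
$$
A good packet with $U_i\ge v$ thus contributes at least $v/4$ to $\int_0^{2T}R\,\ind_{\{R\le r\}}\diff t$, which is at most $2rT$. There are therefore at most $8rT/v$ such packets.

Finally, consider a packet that waits more than $d$ and has $U_i<v$. By the choice of $d$, it has reached stage $m$ by time $s_i+d\le2T$. Its marks then satisfy $\xi_0+\cdots+\xi_{m-1}\le U_i<v$. Altogether,
$$
\frac{\E\Lambda(T,d)}T\le C\Big(\frac1{\sqrt{g(r)}}+\frac rv+\Pb(\xi_0+\cdots+\xi_{m-1}<v)\Big).
$$
The right-hand side can be made arbitrarily small by choosing $r$, then $v$, then $m$. Since $\Lambda(T,d)$ is nondecreasing in $T$, this proves the first limit. A packet waiting at time $T$ is either counted in $\Lambda(T,d)$ or became ready in $[T-d,T]$. Hence $\E|X(T)|\le\E\Lambda(T,d)+Cd+KJ$, and the second limit follows.
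\ep

\paragraph{Proof of Proposition \ref{prop:expo}}
Suppose that the network is stable. The arrival and departure rates of class-$k$ flows then coincide, so the stationary mean of $y_k$ is $\rho_k/\varphi_k$. The event $\{y_k=J_k\}$ thus has stationary probability at least $\rho_k/\varphi_k-J_k+1>1/q$. Choose $p>1/q$ and a finite subset $\mathcal A$ of this event with stationary probability greater than $p$. We have $b_m\to\infty$. By convergence to equilibrium, there is $m_0$ such that, for $m\ge m_0$ and any initial state in $\mathcal A$, the state after an independent exponential time of mean $b_m/\nu_k$ lies in $\mathcal A$ with probability at least $p$.

Start from a state of $\mathcal A$ with one additional, tagged, class-$k$ packet in stage $m_0$. Until the tagged packet succeeds, the rest of the network evolves as if it were absent. An attempt of the tagged packet fails whenever the rest of the network is in $\mathcal A$. It therefore reaches stage $m$ with probability at least $p^{m-m_0}$, and its mean waiting time is at least
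$$
\sum_{m\ge m_0}p^{m-m_0}\frac{b_m}{\nu_k}=\infty.
$$
The mean time to reach the empty state is then infinite, which contradicts ergodicity.
\ep

\end{document}
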